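\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true, linkcolor=magenta, citecolor=magenta, urlcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\logVor}{logVor}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Logarithmic Voronoi cells can have tower-small facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $d\geq2$ we give a union of $d$ lines in the probability simplex with a $d$-dimensional logarithmic Voronoi cell whose projection to a plane is bounded by a curve $y\sim x\log\cdots\log(1/x)$, with $d-1$ logarithms. One more line cuts out a facet that only samples of tower size can detect. A smooth irreducible surface gives the same number of logarithms. This number is optimal: on a $d$-dimensional cell at a positive point of a closed semialgebraic model, an unbounded ratio of linear forms diverges at least this fast, up to a constant factor. For irreducible curves the bound is a single logarithm, the rate that Alexandr found for a cuspidal cubic.
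\end{abstract}

\section{Introduction}

The logarithmic Voronoi cell at a point $p$ of a statistical model collects the data for which $p$ is a maximum likelihood estimate. It records what a released estimate reveals about the underlying table of counts. Suppose that the cell allows one count to be more than $m$ times another. How large must a sample be for this to happen? The answer depends on the shape of the cell near its boundary. For a full-dimensional semialgebraic cell, it is at most polynomial in~$m$.

Alexandr and Heaton \cite{AH} introduced these cells, proved that they are convex, and asked how their boundaries can be described. Later work treats linear, squared linear and Gaussian models \cite{Alin,FSW,AHo}. The Euclidean Voronoi cells of a variety are semialgebraic \cite{CRSW}, and Alexandr \cite{A} recently showed that the logarithmic cells need not be. She found a transcendental endpoint for a union of two lines, and a boundary branch
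\begin{equation}\label{eq:cusp}
u_1^*-u_1=c\,u_2\log(1/u_2)+O(u_2),\qquad u_2\to0^+,
\end{equation}
with $c>0$, for the cell at the singular point of a cuspidal cubic. The logarithm in \eqref{eq:cusp} makes the ratio $(u_1^*-u_1)/u_2$ diverge more slowly than any Puiseux series can. In this paper we determine how slowly such a ratio can diverge on a cell of given dimension.

Our methods come from conic optimization. The examples are modeled on Khachiyan's chain of inequalities $x_{j+1}\geq x_j^2$, which forces large solutions in semidefinite programs; Pataki and Touzov \cite{PT} relate such chains to facial reduction. Our general bound uses facial reduction \cite{BW} with one error estimate for each step, as in Sturm's work \cite{St}. Lindstrom, Louren\c{c}o and Pong \cite{LLP} developed this method for general cones and found a logarithmic error bound for the exponential cone. The new ingredient here is a logarithmic estimate that holds for arbitrary semialgebraic models. Bounds by iterated exponentials are also known for functions definable with the exponential \cite{DM} and for semi-Pfaffian sets (see \cite{Vo} and its references). There the height of the tower depends on the formulas that describe the set.

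\subsection*{Main results}

All logarithms have base $2$, which does not affect the cells. Put $T_0(x)=x$ and $T_{k+1}(x)=2^{T_k(x)}$, and let $\log^{(k)}$ be the inverse of $T_k$.

For each $d\geq2$, Theorem~\ref{thm:lines} gives $d$ disjoint rational lines in $\Delta_{d+1}$ such that the cell at the uniform distribution has dimension $d$, and its projection to the $(u_0,u_1)$-plane has the boundary branch
\[
u_1=u_0\log^{(d-1)}(1/u_0)+O(u_0),\qquad u_0\to0^+.
\]
For $m\geq5$, the cell contains samples with $u_1>mu_0$, but all of them have size at least $T_{d-1}(m-3)$. Adding one line turns this into a statement about a single facet (Theorem~\ref{thm:facet}). For instance, there are six lines in $\Delta_6$, given by linear equations with integer coefficients at most $112$, with a cell that has a facet of diameter less than $2^{-2^{255}}$.

Reducibility is not needed for the tower. Theorem~\ref{thm:surface} gives the same lower bound on the sample size for a smooth irreducible surface over $\mathbb Q$, again at the uniform distribution.

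Theorem~\ref{thm:upper} shows that these rates are extremal. Take any closed semialgebraic model and a point with positive coordinates whose cell has dimension $d\geq2$. If a ratio $a/b$ of linear forms, with $b\geq0$, is unbounded on the cell, then it reaches a constant multiple of $\log^{(d-1)}(1/x)$ on the slice $b=x$. If the cell spans a rational subspace, the ratio exceeds $m$ on a sample of size at most $T_{d-1}(Km)$. For a curve with $k$ one-dimensional components, $d-1$ may be replaced by $\min(k,d-1)$. So the rate \eqref{eq:cusp} is optimal for irreducible curves in a simplex of any dimension. The constants depend on the model, the point and the ratio, and we do not claim a uniform lower bound on the size of facets.

\section{Preliminaries}

Write $\Delta_{n-1}\subseteq\R^n$ for the probability simplex and $\Delta_{n-1}^\circ$ for its set of positive points. A \textit{model} is a closed semialgebraic set $\M\subseteq\Delta_{n-1}$. Our examples are \textit{algebraic} models, that is, intersections of the simplex with a real variety. Let $\ell_u(q)=\sum_iu_i\log q_i$, where $0\log0=0$. The \textit{logarithmic Voronoi cell} at $p\in\M$ is
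\[
C=\logVor_\M(p)=\{u\in\Delta_{n-1}:\ell_u(q)\leq\ell_u(p)\text{ for all }q\in\M\}.
\]
It is convex and contains $p$. A \textit{facet} of $C$ is a face of dimension $\dim C-1$.

We always assume that $p$ lies in $\M^\circ=\M\cap\Delta_{n-1}^\circ$. Points of $\M\setminus\M^\circ$ impose no condition on positive data. By moving $u$ toward $p$, we see that the closure of the cell satisfies
\begin{equation}\label{eq:closure}
\overline C=\{u\in\Delta_{n-1}:\ell_u(q)\leq\ell_u(p)\text{ for all }q\in\M^\circ\},
\qquad \overline C\cap\Delta_{n-1}^\circ\subseteq C.
\end{equation}

A \textit{sample} is a nonzero vector $N\in\mathbb Z_{\geq0}^n$, and its \textit{size} is $\sum_iN_i$. We say that it lies in $C$ if its empirical distribution does. A \textit{ratio} $a/b$ is a pair of linear forms on $\R^n$ with $b\geq0$ on $C$ and $b(p)>0$. It is \textit{unbounded on $C$} if for every $m$ there is a point $u\in C$ with $a(u)>m\,b(u)$. We measure its divergence by
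\begin{align*}
\psi(x)&=\max\{a(u):u\in\overline C,\ b(u)=x\},\\
S(m)&=\text{the least size of a sample $N$ in $C$ with $a(N)>m\,b(N)$}.
\end{align*}
The graph of $\psi$ is the upper boundary of the image of $\overline C$ under $(b,a)$. For the cusp in \cite{A}, take $a=u_1^*(u_1+u_2+u_3)-u_1$ and $b=u_2$. Then \eqref{eq:cusp} reads $\psi(x)=c\,x\log(1/x)+O(x)$.

Both of our examples use the homogeneous entropy function
\[
H(s,t)=s\log\frac{s+t}{s}+t\log\frac{s+t}{t}
=-\max_{0\leq\theta\leq1}\bigl(s\log\theta+t\log(1-\theta)\bigr),
\]
where $s,t\geq0$ and $H(0,t)=H(s,0)=0$. Since $1\leq(1+1/r)^r\leq e$, we have
\begin{equation}\label{eq:entropy}
\log(1+r)\leq H(1,r)\leq\log\bigl(e(1+r)\bigr)\qquad\text{for }r\geq0.
\end{equation}

\section{The union of lines}

Fix $d\geq2$. We index the coordinates of $\Delta_{d+1}$ by $0,\ldots,d+1$, and we describe a model point $q$ by $x=(d+2)q$. The uniform distribution $p$ is then $x=(1,\ldots,1)$. Consider the lines
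\begin{align*}
L_0&:\quad x_0+x_{d+1}=2,\\
L_j&:\quad x_0+x_{j+1}=1,\quad x_j=2\qquad(1\leq j\leq d-1),
\end{align*}
where every coordinate that is not mentioned equals $1$. They are pairwise disjoint: for $i\geq1$, the coordinate $x_i$ is $2$ on $L_i$, and it is $1$ on $L_0$ and on each $L_j$ with $j>i$. Let $\M$ be the part of $L_0\cup\cdots\cup L_{d-1}$ in the simplex. Then $p\in L_0$ is a smooth point of $\M$.

\begin{theorem}\label{thm:lines}
The cell $C=\logVor_\M(p)$ has dimension $d$. For the ratio $u_1/u_0$ we have
\[
\psi(x)=x\log^{(d-1)}(1/x)+O(x)\qquad\text{as }x\to0^+,
\]
and $T_{d-1}(m-3)\leq S(m)\leq(d+2)\,T_{d-1}(m+1)$ for all $m\geq5$.
\end{theorem}

The tower comes from the following lemma. The term $u_0\log\frac43$ will be needed in Section~\ref{sec:surface}.

\begin{lemma}\label{lem:chain}
Let $u_0,\ldots,u_d\geq0$ satisfy $u_j\leq H(u_0,u_{j+1})+u_0\log\frac43$ for $1\leq j\leq d-1$. If $u_0=0$, then $u_1=\cdots=u_{d-1}=0$. If $u_0>0$ and the quotients $r_j=u_j/u_0$ satisfy $r_1\geq5$, then
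\[
r_{j+1}-3\geq2^{r_j-3}\quad(1\leq j\leq d-1),
\qquad\text{and hence}\qquad r_d\geq T_{d-1}(r_1-3).
\]
\end{lemma}

\begin{proof}
The first claim follows from $H(0,t)=0$. If $u_0>0$, then \eqref{eq:entropy} and $e<3$ give $r_j\leq2+\log(1+r_{j+1})$, that is, $r_{j+1}-3\geq2\cdot2^{r_j-3}-4$. When $r_j\geq5$, the right side is at least $2^{r_j-3}$, and in particular $r_{j+1}\geq5$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
We first compute the cell. We have $\ell_u(q)-\ell_u(p)=\sum_iu_i\log x_i$. On $L_0$ this function is maximal at $p$ exactly when $u_0=u_{d+1}$. On $L_j$ its maximum is $u_j-H(u_0,u_{j+1})$. Therefore
\begin{equation}\label{eq:cell}
C=\{u\in\Delta_{d+1}:\ u_0=u_{d+1},\quad u_j\leq H(u_0,u_{j+1})\text{ for }1\leq j\leq d-1\}.
\end{equation}
The inequalities are strict at $p$ because $H(1,1)=2$, so $\dim C=d$.

Next we bound $S(m)$. Let $N$ be a sample in $C$ with $N_1>mN_0$. Lemma~\ref{lem:chain} gives $N_0\geq1$ and then $N_d\geq T_{d-1}(m-3)$. Conversely, put $N_0=N_{d+1}=1$ and $N_j=T_{j-1}(\lfloor m\rfloor+1)$ for $1\leq j\leq d$. Then $N_j=\log N_{j+1}<H(1,N_{j+1})$ for $1\leq j\leq d-1$. This sample lies in $C$ and gives the upper bound.

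Finally, let $x>0$ be small. A point of $C$ with $u_0=x$ has $r_d\leq1/x$, so Lemma~\ref{lem:chain} gives $r_1\leq\log^{(d-1)}(1/x)+3$. For the other direction, set
\[
u_0=u_{d+1}=x,\qquad u_j=x\log^{(d-j)}\frac1{2x}\quad(1\leq j\leq d-1),
\]
and let $u_d$ be the remaining mass. Then $u_d\geq\frac12$, so $u\in C$ by \eqref{eq:entropy} and \eqref{eq:cell}. This point has $u_1=x\log^{(d-1)}(1/x)+O(x)$.
\end{proof}

We now enlarge $\M$ to a model $\M'$ by adding the line
\[
L_*:\quad x_0+x_{d+1}=\tfrac1{16},\quad x_1=\tfrac{47}{16}.
\]
The other coordinates again equal $1$. The value of $x_1$ shows that $L_*$ misses the other lines.

\begin{theorem}\label{thm:facet}
Let $T=T_{d-1}(3)$. The cell $C'=\logVor_{\M'}(p)$ is a proper subset of $C$, but it contains every sample in $C$ of size less than $T$. It has dimension $d$, and it has a facet of diameter at most $8d\,(\log T)/T$.
\end{theorem}

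\begin{proof}
When $u_0=u_{d+1}$, the maximum of $\sum_iu_i\log x_i$ on $L_*$ is $u_1\log\frac{47}{16}-10u_0$. Hence
\[
C'=C\cap\{u_1\leq\mu u_0\},\qquad\text{where }\mu=10/\log\tfrac{47}{16}>6.
\]
By Theorem~\ref{thm:lines}, the set $C\setminus C'$ is nonempty, and its samples have size at least $S(6)\geq T$. The hyperplane $u_1=\mu u_0$ strictly separates $p$ from these samples, so it meets the relative interior of $C$. Thus $\dim C'=d$, and $F=C\cap\{u_1=\mu u_0\}$ is a facet of $C'$.

Let $u\in F$. If $u_0=0$, then $u$ is the vertex $e_d$ of the simplex. Otherwise Lemma~\ref{lem:chain} gives $6<r_1<\cdots<r_d$, as well as $r_d\geq T\geq8$ and $r_{d-1}\leq3+\log r_d\leq2\log r_d$. Since $u_0\leq1/r_d$, we get
\[
1-u_d=u_0(2+r_1+\cdots+r_{d-1})\leq\frac{d\,r_{d-1}}{r_d}\leq\frac{2d\log r_d}{r_d}\leq\frac{2d\log T}{T}.
\]
The distance from $u$ to $e_d$ is at most $2(1-u_d)$, which bounds the diameter of $F$ as claimed.
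\end{proof}

For $d=5$ we have $T=2^{2^{256}}$, and this is the example in the introduction. For comparison, the Euclidean Voronoi cell of a union of $O(d)$ lines with coefficients of this size is cut out by quadrics. Effective quantifier elimination \cite[Chapter~14]{BPR} shows that the set where $p$ ties with another line then has diameter zero or at least $2^{-2^{O(d)}}$.

\begin{remark}\label{rem:isolated}
Delete the coordinate $x_{d+1}$ and replace $L_0$ by the point $p$. This gives a model in $\Delta_d$ made of $d-1$ lines and one point. Its cell at $p$ is full-dimensional and is cut out by the inequalities in \eqref{eq:cell}, so Theorem~\ref{thm:lines} holds for it with the same proof.
\end{remark}

\section{The ruled surface}\label{sec:surface}

Our second example places similar lines on one irreducible surface. The surface is chosen so that its other points are poor competitors when $u_d$ is large.

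Fix $d\geq2$, and put $s_j=j/(2d)$ for $0\leq j\leq d-1$. Define polynomials $E_0=0$ and
\[
E_j(s)=\prod_{i\neq j}\Bigl(\frac{s-s_i}{s_j-s_i}\Bigr)^2\quad(1\leq j\leq d-1),
\qquad E_d(s)=-\prod_{i}(s-s_i)^2,
\]
where $i$ runs over $0,\ldots,d-1$. All of them are divisible by $s^2$. We describe a point $q\in\Delta_{d+2}$ by $x=(d+3)q$, and we set
\begin{gather*}
x_0=t,\qquad x_j=1+E_j(s)-tE_{j-1}(s)\quad(1\leq j\leq d),\\
x_{d+1}=1+s,\qquad x_{d+2}=d+3-(x_0+\cdots+x_{d+1}).
\end{gather*}
This is the graph of a polynomial map over the $(x_0,x_{d+1})$-plane, so it is a smooth irreducible affine surface defined over $\mathbb Q$. Let $\M$ be its intersection with the simplex, and let $P$ be the compact set of parameters $(s,t)$ of points of $\M$. The uniform distribution $p$ has $(s,t)=(0,1)$.

\begin{theorem}\label{thm:surface}
The cell $C=\logVor_\M(p)$ has dimension $d$ and spans the subspace $u_0=u_{d+1}=u_{d+2}$. The ratio $u_1/u_0$ is unbounded on $C$. It satisfies $\psi(x)\leq x\log^{(d-1)}(1/x)+3x$ for small $x>0$, and $T_{d-1}(m-3)\leq S(m)<\infty$ for all $m\geq5$.
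\end{theorem}

\begin{proof}
We first derive inequalities that hold on $C$, and then produce points of $C$.

\medskip
\noindent\textit{Inequalities on the cell.}
Let $u\in C$ and $\phi=\sum_iu_i\log x_i$. The differentials of $x_1,\ldots,x_d$ vanish at $(0,1)$, so the critical equations of $\phi$ at this point are $u_0=u_{d+1}=u_{d+2}$. For $1\leq j\leq d-1$, the line $s=s_j$ has
\[
x_0=t,\qquad x_j=2,\qquad x_{j+1}=1-t,\qquad x_{d+1}=1+s_j,\qquad x_{d+2}=1-s_j,
\]
and all other coordinates equal to $1$. The maximum of $\phi$ on the part of this line in $\M$ is
\begin{equation}\label{eq:ruling}
u_j-H(u_0,u_{j+1})+u_0\log(1-s_j^2).
\end{equation}
This number is at most $0$, and $s_j<\frac12$. So $u$ satisfies the hypothesis of Lemma~\ref{lem:chain}. The upper bound on $\psi$ and the lower bound on $S$ follow as in the proof of Theorem~\ref{thm:lines}.

\medskip
\noindent\textit{Global maximality.}
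Fix $u_1,\ldots,u_{d-1}>0$ with $u_j<H(1,u_{j+1})$ for $1\leq j\leq d-2$. Let $\phi_R$ be the function $\phi$ for the vector
\begin{equation}\label{eq:data}
u=(1,u_1,\ldots,u_{d-1},R,1,1),\qquad R\geq1.
\end{equation}
We claim that $\phi_R\leq0$ on $P$ for all large $R$. Note that $x_d\leq1+E_d(s)\leq1$ on $P$.

Suppose first that $|s|<s_1/2$. From $\ln x\leq x-1$ and $\sum_i(x_i-1)=0$ we get
\[
(\ln2)\,\phi_R\leq\sum_{j=1}^{d}(u_j-1)(x_j-1)\leq Ks^2-c(R-1)s^2,
\]
with constants $K,c>0$ that do not depend on $R$. This is at most $0$ for large $R$.

Now consider the sets $\{(s,t)\in P:|s|\geq s_1/2,\ \phi_R\geq0\}$. They are compact and decrease as $R$ grows, so it suffices to show that no point lies in all of them. If $x_d<1$, then $\phi_R\to-\infty$. If $x_d=1$, then $s=s_j$ for some $j\geq1$, and $tE_{d-1}(s_j)=0$. For $j\leq d-2$, the quantity \eqref{eq:ruling} is negative, so $\phi_R<0$. For $j=d-1$, we have $x_0=t=0$, so $\phi_R=-\infty$. This proves the claim.

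Thus the vector \eqref{eq:data} lies in the cone over $C$ for all large $R$. Since $(u_1,\ldots,u_{d-1})$ ranges over a nonempty open set, these vectors span the subspace $u_0=u_{d+1}=u_{d+2}$, and $\dim C=d$. Taking $u_j=T_{j-1}(\lfloor m\rfloor+1)$ and a large integer $R$ gives a sample in $C$ with $u_1>mu_0$.
\end{proof}

\section{The height of the tower}

We now show that no model gives slower divergence than these examples, up to a constant factor.

\begin{theorem}\label{thm:upper}
Let $\M\subseteq\Delta_{n-1}$ be a closed semialgebraic model, let $p\in\M^\circ$, and suppose that $C=\logVor_\M(p)$ has dimension $d\geq2$. If $\dim\M=1$, put $h=\min(k,d-1)$, where $k$ is the number of one-dimensional irreducible components of the complex Zariski closure of $\M$. Otherwise put $h=d-1$. For every ratio $a/b$ that is unbounded on $C$, there are constants $c,K>0$ such that:
\begin{enumerate}
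\item[(i)] $\psi(x)\geq c\,x\log^{(h)}(1/x)$ for all small $x>0$;
\item[(ii)] if the linear span of $C$ is defined over $\mathbb Q$, then $S(m)\leq T_h(Km)$ for all $m\geq1$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lines} and~\ref{thm:surface} show that the height $d-1$ is attained for every $d$. Remark~\ref{rem:isolated} shows that the height $k$ is attained for every $k$.

We use two classical results. The first is a form of the \L ojasiewicz inequality \cite[Theorem~6.4]{BM}. The second is the polyhedral separation theorem \cite[Theorem~20.2]{Ro}.

\begin{theorem}[\L ojasiewicz]\label{thm:loj}
Let $X$ be a compact subanalytic subset of a Euclidean space, and let $g$ be real-analytic near $X$. There is $\theta>0$ such that, for all small $\eta>0$, every $x\in X$ with $|g(x)|\leq\eta$ lies within distance $\eta^\theta$ of a zero of $g$ in $X$.
\end{theorem}

\begin{theorem}[Polyhedral separation]\label{thm:sep}
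A nonempty polyhedron and a nonempty convex set $A$ disjoint from it can be separated by a hyperplane that does not contain $A$.
\end{theorem}

The proof takes place in the polar cone of the cell. Let $W=\spn C$, so that $\dim W=d+1$, and let $\pi:\R^n\to W$ be the orthogonal projection. Put $v_i=-\pi(e_i)$ and $z=-\pi(\log p)$. For $q\in\M^\circ$, define
\[
w(q)=\pi(\log q-\log p)=z+\sum_i\log(1/q_i)\,v_i.
\]
Since $p\in W$, we have $\ip{p}{w(q)}=\ip pz-\sum_ip_i\log(1/q_i)$. All $p_i$ are positive, so there is a constant $K_0>0$ with
\begin{equation}\label{eq:size}
0\leq\log(1/q_i)\leq K_0\bigl(1+\|w(q)\|\bigr)\qquad\text{for all }q\in\M^\circ\text{ and all }i.
\end{equation}

Let $Q$ be the polyhedral cone generated by the $v_i$. Let $Y$ be the closure of the set formed by the unit vectors of $Q$ and the vectors $w(q)/\|w(q)\|$ with $w(q)\neq0$. By \eqref{eq:closure}, the cone over $\overline C$ is
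\[
\widehat C=\{u\in W:\ip uy\leq0\text{ for all }y\in Y\}.
\]
Let $D\subseteq W$ be its polar cone. Fix a point $u^\circ$ such that the closed unit ball of $W$ around $u^\circ$ lies in the interior of $\widehat C$. Then
\begin{equation}\label{eq:pointed}
\ip{u^\circ}{y}\leq-\|y\|\qquad\text{for all }y\in D.
\end{equation}
In particular, the convex hull of $Y$ is a compact set that misses the origin, so the convex cone generated by $Y$ is closed. By the bipolar theorem, this cone is $D$.

Recall that if a sum of elements of $D$ lies in a face $G$ of $D$, then so does each summand. It follows that $G=D\cap\spn G$, and that $G$ is generated by $Y\cap G$. The next lemma is the source of one logarithm for each face.

\begin{lemma}\label{lem:generators}
Let $U\subseteq W$ be a linear subspace such that $G=D\cap U$ is a face of $D$. There is a constant $K$ such that, for all $y\in Y$ and $0<\eta\leq\frac12$,
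\[
\dist(y,U)<\eta\quad\Longrightarrow\quad\dist(y,G)\leq\frac{K}{\log(1/\eta)}.
\]
\end{lemma}

\begin{proof}
Since $\dist(y,G)\leq1$, we may assume that $\eta$ is small. By continuity, it suffices to treat $y\in Q$ and $y=w(q)/\|w(q)\|$.

Let $\rho$ be the orthogonal projection of $W$ with kernel $U$, and let $J=\{i:v_i\notin U\}$. No convex combination of the $v_i$ with $i\in J$ lies in $U$, for otherwise one of these $v_i$ would lie in the face $G$. By compactness, there is $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\Bigl\|\rho\Bigl(\sum_i\tau_iv_i\Bigr)\Bigr\|\geq\kappa\sum_{i\in J}\tau_i\qquad\text{for all }\tau\in\R^n_{\geq0}.
\end{equation}
Since $v_i\in G$ for $i\notin J$, and $\|v_i\|\leq1$ for all $i$, this gives
\begin{equation}\label{eq:Q}
\dist(y,G)\leq\|\rho(y)\|/\kappa\qquad\text{for all }y\in Q.
\end{equation}
This settles the case $y\in Q$.

Before treating the other vectors, we fix some data that do not depend on $\eta$. Put $B=(1+\|z\|)/\kappa$, and define
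\[
X=\bigl\{q\in\overline{\M^\circ}:q_i\geq2^{-B}\text{ for all }i\in J\bigr\},
\qquad
g(q)=\Bigl\|\rho\Bigl(z+\sum_{i\in J}\log(1/q_i)\,v_i\Bigr)\Bigr\|^2.
\]
The set $X$ is compact and semialgebraic. The function $g$ is analytic near $X$, and $g(q)=\|\rho(w(q))\|^2$ for $q\in\M^\circ$. Let $\theta$ be the exponent given by Theorem~\ref{thm:loj} for $X$ and $g$, and set
\[
R=\frac{\theta}{4K_0}\log(1/\eta).
\]
Now let $y=w/\|w\|$, where $w=w(q)$ and $\|\rho(y)\|<\eta$. There are three cases.

\medskip
\noindent\textit{Case 1: $\|w\|\leq1$.}
By \eqref{eq:size}, all such $q$ lie in a fixed compact subset of $\Delta^\circ_{n-1}$, near which $w$ is analytic. The corresponding unit vectors $y$ form the projection of the relatively compact semianalytic set
\[
\{(q,r,y):q\in\M^\circ,\ 0<r\leq1,\ \|y\|=1,\ w(q)=ry\}.
\]
So their closure $Y_1\subseteq Y$ is compact and subanalytic. Apply Theorem~\ref{thm:loj} to $\|\rho\|^2$ on $Y_1$. It shows that $y$ lies within a fixed positive power of $\eta$ of the set $Y_1\cap U\subseteq G$.

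\medskip
\noindent\textit{Case 2: $\|w\|\geq R$.}
Here $y-z/\|w\|$ lies in $Q$. By \eqref{eq:Q},
\[
\dist(y,G)\leq\frac{\|z\|}{R}+\frac1\kappa\Bigl(\eta+\frac{\|z\|}{R}\Bigr)=O\Bigl(\frac1{\log(1/\eta)}\Bigr).
\]

\medskip
\noindent\textit{Case 3: $1<\|w\|<R$.}
For small $\eta$ we have $\|\rho(w)\|\leq\eta R\leq\sqrt\eta$. Hence $g(q)\leq\eta$, and \eqref{eq:kappa} applied to $w-z$ shows that $q\in X$. So there is $q'\in X$ with $g(q')=0$ and $\|q-q'\|\leq\eta^\theta$. On the other hand, \eqref{eq:size} gives $q_i\geq2^{-2K_0R}=\eta^{\theta/2}$ for every $i$. Thus $|q_i'/q_i-1|\leq\eta^{\theta/2}$. It follows that $q'\in\M^\circ$ and that $\|w(q')-w\|=O(\eta^{\theta/2})$. Since $g(q')=0$, we have $w(q')\in D\cap U=G$. Dividing by $\|w\|>1$ gives $\dist(y,G)=O(\eta^{\theta/2})$.
\end{proof}

We next pass from the generators to arbitrary vectors.

\begin{lemma}\label{lem:step}
Let $G$ be a face of $D$, let $\xi\in\spn G$ be a unit vector with $\ip{\xi}{\cdot}\leq0$ on $G$, and put $G'=G\cap\xi^\perp$. There is a constant $K$ such that every $f\in W\cap\xi^\perp$ with $0<\dist(f,G)\leq\frac14$ satisfies
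\[
\dist(f,G')\leq\frac{K(1+\|f\|)}{\log\bigl(1/\dist(f,G)\bigr)}.
\]
\end{lemma}

\begin{proof}
Put $\delta=\dist(f,G)$. The point of $G$ nearest to $f$ has norm at most $\|f\|$. Write it as a finite sum $\sum_j\lambda_jy_j$ with $\lambda_j>0$ and $y_j\in Y\cap G$. Pairing it with $u^\circ$ and using \eqref{eq:pointed}, and then pairing it with $\xi$, we obtain
\[
\sum_j\lambda_j\leq\|u^\circ\|\,\|f\|,\qquad\sum_j\lambda_j|\ip{\xi}{y_j}|\leq\delta.
\]
The terms with $|\ip{\xi}{y_j}|\geq\sqrt\delta$ therefore have total weight at most $\sqrt\delta$. Each of the other $y_j$ has distance less than $\sqrt\delta$ from $U=\spn G\cap\xi^\perp$. Since $D\cap U=G'$ is a face of $D$, Lemma~\ref{lem:generators} applies to them with $\eta=\sqrt\delta$. The distance to a convex cone is subadditive and positively homogeneous, so
\[
\dist(f,G')\leq\delta+\sqrt\delta+O\Bigl(\frac{\|f\|}{\log(1/\delta)}\Bigr).\qedhere
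\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Regard $a$ and $b$ as vectors, and put $f_m=\pi(a-mb)$. Since the ratio is unbounded, the ray $\mathcal R=\{f_m:m\geq1\}$ is disjoint from $D$. We construct a chain of faces that ends at positive distance from $\mathcal R$, bound its length, and then apply Lemma~\ref{lem:step} along it.

\medskip
\noindent\textit{A chain of faces.}
Let $G$ be a face of $D$ with $\dist(\mathcal R,G)=0$. Then $\dist(f_m,G)\to0$ along a sequence $m\to\infty$. The component of $f_m$ orthogonal to $\spn G$ is affine in $m$, so it vanishes, and $\mathcal R\subseteq\spn G$. Separating $\mathcal R$ from $G$ inside $\spn G$ gives a unit vector $\xi\in\spn G$ such that
\begin{equation}\label{eq:xi}
\ip{\xi}{\cdot}\leq0\text{ on }G\qquad\text{and}\qquad\ip{\xi}{\cdot}\geq0\text{ on }\mathcal R.
\end{equation}
For any such $\xi$ we have $0\leq\ip{\xi}{f_m}\leq\dist(f_m,G)$. The middle term is affine in $m$, so it is identically zero. Moreover, $G'=G\cap\xi^\perp$ is a face of $D$ of smaller dimension than $G$.

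Starting from $G_0=D$ and repeating this step, we obtain faces $G_0\supsetneq\cdots\supsetneq G_r$, where $G_r$ is the first one at positive distance from $\mathcal R$. Disjoint polyhedra have positive distance, and a closed convex cone of dimension at most $2$ is polyhedral. Since $\dim D\leq d+1$, we get $r\leq d-1$.

\medskip
\noindent\textit{Shorter chains for curves.}
Suppose that $\dim\M=1$, and let $\Gamma_1,\ldots,\Gamma_k$ be the one-dimensional components of its complex Zariski closure. We show that the vectors $\xi$ can be chosen so that $r\leq k$. Say that $\Gamma_j$ \textit{survives} in a face $G$ if $w(q)\in\spn G$ for all $q\in\M^\circ\cap\Gamma_j$.

We claim that $\Gamma_j$ survives as soon as this condition holds for infinitely many $q$. Indeed, let $\zeta\in W$ be orthogonal to $G$. The set $\M^\circ\cap\Gamma_j$ is a finite union of points and analytic arcs, and $\ip{\zeta}{w(q)}=\sum_i\zeta_i\log(q_i/p_i)$ has infinitely many zeros on one of the arcs. By Rolle's theorem, the rational differential $\sum_i\zeta_i\,dq_i/q_i$ has infinitely many zeros on $\Gamma_j$, so it vanishes there identically. Its real part is the differential of $\sum_i\zeta_i\ln|q_i|$. The smooth points of $\Gamma_j$ with nonzero coordinates form a connected dense subset of $\Gamma_j$, so this function is constant. Hence $\ip{\zeta}{w(q)}=0$ on all of $\M^\circ\cap\Gamma_j$, which proves the claim.

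Let $Y_j\subseteq Y$ be the closure of the set of unit vectors $w(q)/\|w(q)\|$ with $q\in\M^\circ\cap\Gamma_j$. If $\Gamma_j$ survives in $G$, then $Y_j\subseteq G$. If it does not, then $Y_j\cap G$ is finite. To see this, note that by the claim only finitely many $q$ have $w(q)\in G$. Taking the closure adds only limits along the half-branches at the finitely many points where $w$ vanishes or where $\Gamma_j$ meets a coordinate hyperplane. In a Puiseux parameter $t$ for such a half-branch, $w$ is a fixed vector times $\log(1/t)$ plus a convergent power series. So its direction has a single limit as $t\to0^+$.

The cone $Q\cap G$ is generated by the $v_i$ that lie in $G$, and only finitely many points of $\M$ lie on no $\Gamma_j$. Therefore $G=A+P$, where $A$ is the convex cone generated by the sets $Y_j$ of the surviving components, and $P$ is a polyhedral cone.

Suppose that $\dist(\mathcal R,G)=0$. The polyhedron $\mathcal R-P$ is disjoint from $A$. Theorem~\ref{thm:sep}, applied in $\spn G$, gives a unit vector $\xi$ and a number $\gamma$ such that $\ip{\xi}{\cdot}\geq\gamma$ on $\mathcal R-P$ and $\ip{\xi}{\cdot}\leq\gamma$ on $A$, with strict inequality at some point of $A$. Since $A$ and $P$ are cones, we have $\gamma\geq0$ and $\xi$ satisfies \eqref{eq:xi}. Then $\xi$ is orthogonal to $\mathcal R$, so $\gamma=0$. Hence $A\not\subseteq\xi^\perp$, and some component that survives in $G$ does not survive in $G'$. The number of surviving components thus drops at each step, and $r\leq k$.

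\medskip
\noindent\textit{Climbing the chain.}
In all cases we now have $r\leq h$. Put $\delta_i(m)=\dist(f_m,G_i)>0$. The function $1/\delta_r$ is bounded, and $\|f_m\|=O(m)$. Lemma~\ref{lem:step} gives a constant $K_1$ with
\[
\frac1{\delta_i(m)}\leq\max\bigl\{4,\ 2^{K_1m/\delta_{i+1}(m)}\bigr\}\qquad(0\leq i<r,\ m\geq1).
\]
For $j\geq1$, a factor $O(m)$ in front of $T_j(O(m))$ can be absorbed into the argument. By induction, $1/\delta_{r-j}(m)\leq T_j(O(m))$ for $0\leq j\leq r$. By duality, $\delta_0(m)$ is the maximum of $\ip{f_m}{u}$ over all $u\in\widehat C$ with $\|u\|\leq1$, and such a vector has coordinate sum at most $\sqrt n$. So there are a constant $K_2$ and points $u^{(m)}\in\overline C$ with
\begin{equation}\label{eq:depth}
a(u^{(m)})-m\,b(u^{(m)})\geq\frac1{T_h(K_2m)}\qquad\text{for all }m\geq1.
\end{equation}

\medskip
\noindent\textit{The two bounds.}
Let $u^*$ be a limit point of $u^{(m)}$ as $m\to\infty$. By \eqref{eq:depth}, we have $b(u^*)=0$ and $a(u^*)\geq0$. Given a small $x>0$, take $m=\log^{(h)}(x^{-1/2})/K_2$, so that the right side of \eqref{eq:depth} equals $\sqrt x$. If $b(u^{(m)})\geq x$, then the segment from $u^*$ to $u^{(m)}$ contains a point with $b=x$, and $a\geq mb$ on the whole segment. If $b(u^{(m)})<x$, then the segment from $u^{(m)}$ to $p$ contains a point with $b=x$ in which $p$ has weight $O(x)$. At that point $a\geq\sqrt x-O(x)\geq mx$. In both cases $\psi(x)\geq mx$, which proves (i).

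Now suppose that $W$ is defined over $\mathbb Q$. Then there is $\sigma>0$ such that every point of $W$ lies within distance $\sigma$ of $W\cap\mathbb Z^n$. For $\lambda>0$, choose $N\in W\cap\mathbb Z^n$ within distance $\sigma$ of $\lambda u^{(m)}+\sigma u^\circ$. By the choice of $u^\circ$, the vector $N$ lies in the interior of $\widehat C$ in $W$. No coordinate vanishes identically on $W$, so $N$ is positive, and by \eqref{eq:closure} it is a sample in $C$. Its size is $\lambda+O(1)$. By \eqref{eq:depth}, there is a constant $K_3>0$ with
\[
a(N)-m\,b(N)\geq\frac{\lambda}{T_h(K_2m)}-K_3m.
\]
Taking $\lambda=2K_3m\,T_h(K_2m)$ proves (ii).
\end{proof}

\end{document}
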